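# Smoothed Likelihoods for Adversarial Markov Decision Processes with Revealed Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov Decision Processes (MDPs) in which an adversary picks both losses and transitions, and each transition model is shown to the learner after its episode. For $T$ episodes, horizon $L$, $X$ states per layer and $A$ actions, the best efficient regret bounds we know of are $\widetilde{\mathcal O}(L^{3/2}\sqrt T+L\overline C)$ under full feedback on the losses and $\widetilde{\mathcal O}(L^{3/2}\sqrt{XAT}+L\overline C)$ under bandit feedback. Here $\overline C$ sums the worst-case distances between each model and the running average.

We smooth the *likelihoods of the comparator's trajectories* instead of the models. Given any finite dictionary of time profiles, our algorithm runs in time polynomial in the sizes of the problem and of the dictionary. Its regret is $\widetilde{\mathcal O}(L\sqrt{BT}+BL^2)+2LC$, where $B$ and $C$ are the size and the error of a smoothed likelihood chosen in hindsight. Bandit feedback multiplies the first term by $\sqrt{XA}$, and all three terms are necessary.

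A one-element dictionary already removes a factor $\sqrt L$ from both known leading terms and charges only for corruption along the comparator's trajectories. Larger dictionaries give corruption-robust $\sqrt T$ regret on sequences with $\overline C=\Omega(T)$. These include, in quasi-polynomial time, arbitrary time-varying mixtures of a fixed number of unknown models.

## 1 Introduction

Adversarial MDPs (Even-Dar et al., 2009) model Reinforcement Learning (RL) in an environment that another party may alter between episodes. The learner is judged by its regret against a fixed comparator policy. If only the losses change, Online Mirror Descent (OMD) over occupancy measures is efficient and nearly optimal (Zimin & Neu, 2013). If the transitions change too, sublinear regret is computationally hard, even when each model is revealed afterwards (Abbasi-Yadkori et al., 2013; Liu et al., 2022).

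An efficient algorithm must therefore pay for some measure of how the models $P_1,\dots,P_T$ vary. Jin et al. (2023) use the corruption

$$C^{\mathsf P}:=\min_P\sum_t\|P_t-P\|_{\max},\qquad \|G\|_{\max}:=\sum_{k=0}^{L-1}\max_{(x,a)\in\mathcal X_k\times\mathcal A}\|G(\cdot|x,a)\|_1 .$$

For revealed transitions, the paper that introduced Smoothed OMD (SOMD; Anonymous, n.d.) replaces $P_t$ by a smoothed model $\overline P_t=f_t(P_1,\dots,P_t)$. Its bounds involve the error $\overline C_f:=\sum_t\|P_t-\overline P_t\|_{\max}$ and the variability $\overline D_f:=\sum_{t\ge2}\max_{x,a}\|(\overline P_t-\overline P_{t-1})(\cdot|x,a)\|_1$. Write $\overline C$ for the error of the running average. The main guarantees of that paper (its Corollaries 4.3 and 5.3) are

$$\widetilde{\mathcal O}\big(L^{3/2}\sqrt T+L\overline C\big)\ \text{ (full feedback)},\qquad \widetilde{\mathcal O}\big(L^{3/2}\sqrt{XAT}+L\overline C\big)\ \text{ (bandit feedback)}.\tag{1}$$

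These bounds have three weaknesses. The leading terms exceed the fixed-model rates by $\sqrt L$. Changes are charged even at state-action pairs that the comparator never uses. Finally, if consecutive models differ by a constant, the triangle inequality gives $2\overline C_f+\overline D_f=\Omega(T)$ for every $f$, however simple the sequence is. *Can an efficient algorithm attain the fixed-model rates while paying only for changes that affect the comparator? Can it do so when those changes are large in every episode, but structured?* We answer both questions with one algorithm.

**Original Contributions.**

- In Section 3, we define *smoothed likelihoods*. They approximate the probability of each trajectory, as a function of the episode, by a multiple of a profile from a dictionary. We build explicit dictionaries for several kinds of unknown structure.
- In Section 4, we present *Lifted OMD* (LOMD) and bound its regret for every dictionary, against all history-dependent comparators. With the constant dictionary, LOMD plays Markovian policies and improves both terms of (1). With larger dictionaries, it keeps one profile in memory during the episode.
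- In Section 5, we extend the results to bandit feedback. We show that each term of the general bound is necessary, and that memory cannot be avoided unless $\mathsf{NP}=\mathsf{RP}$.

## 2 Problem Formulation

**Notation and Definitions.** Let $[\![n]\!]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. The simplex over $[\![M]\!]$ is $\Delta_M$. Scalar functions act on vectors entrywise. The generalized KL divergence is $D(z,y)=\sum_e\big(z(e)\log\frac{z(e)}{y(e)}-z(e)+y(e)\big)$. We set $K:=2LXAT$.

**Setting.** The states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, each of size at most $X$. The action set $\mathcal A$ has size $A$. A model $P$ gives each pair $(x,a)$ a distribution $P(\cdot|x,a)$ over the next layer. For $0\le k\le L-1$, let $\mathcal H_k$ be the set of histories $h=(x_0,a_0,\dots,x_k)$, and let $x_h$ be the last state of $h$. A policy specifies action probabilities $\pi(a|h)$. It is *Markovian* if they depend on $h$ only through $x_h$.

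**Interaction Protocol.** An oblivious adversary fixes models $P_t$ and losses $\ell_t(x,a)\in[0,1]$ for $t\in[\![T]\!]$. In episode $t$ the learner runs a policy $\pi_t$ in $P_t$, and then sees $P_t$. Under *full feedback* it also sees $\ell_t$. Under *bandit feedback* it sees only the losses of the visited pairs.

**Occupancy Measures.** Let $P(h)$ be the product of the transition probabilities along $h$, which we call its *likelihood*. Let $\pi(h)$ be the product of the action probabilities, and $\pi(h,a)=\pi(h)\pi(a|h)$. The probability of visiting $(x,a)$ is $q^{P,\pi}(x,a)=\sum_{h:x_h=x}\pi(h,a)P(h)$. We use the seminorm

$$\|G\|_{P,\pi}:=\sum_{x,a}q^{P,\pi}(x,a)\,\|G(\cdot|x,a)\|_1\ \le\ \|G\|_{\max}.$$

**Learning Objectives.** With $V_t^\pi=\langle q^{P_t,\pi},\ell_t\rangle$, the regret against a policy $\pi^\circ$ is $\mathcal R_T(\pi^\circ)=\mathbb E\sum_t(V_t^{\pi_t}-V_t^{\pi^\circ})$. The comparator need not be Markovian.

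## 3 Smoothed Likelihoods and Their Error

**Dictionaries.** A *profile* $g$ is a rule that computes a number $g_t\in[0,1]$ from $P_1,\dots,P_t$. Thus $g_t$ is available only after episode $t$. A *dictionary* $\mathcal G$ is a finite set of profiles containing the constant profile $\mathbf 1$.

**Smoothed Likelihoods.** A *smoothed likelihood* over $\mathcal G$ gives each history $h$ a scale $s_h\in[0,1]$ and a profile $g^h\in\mathcal G$. We require $s_{x_0}=1$, $g^{x_0}=\mathbf 1$, and $s_{h'}\le s_h$ whenever $h'$ extends $h$. The product $s_hg^h_t$ stands in for $P_t(h)$. Its one-step residual at $h'=(h,a,x')$ is

$$\xi_t(h'):=s_{h'}g^{h'}_t-s_hg^h_t\,P_t(x'|x_h,a).$$

Relative to a policy $\pi$, we define

$$\text{size}:=\max_k\sum_{h\in\mathcal H_k}\pi(h)s_h,\qquad \text{error}:=\sum_{t}\sum_{k=1}^{L-1}\sum_{h'\in\mathcal H_k}\pi(h')\,|\xi_t(h')|.$$

The smoothed likelihood appears only in the analysis, so it can be chosen in hindsight for each comparator. If $s_h$ is the largest likelihood of $h$ over a family of models, the size is the Shtarkov sum of their trajectory laws (Shtarkov, 1987). The next lemma connects the error to smoothed models.

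**Lemma 3.1** (From Smoothed Models to Smoothed Likelihoods). *Let $\overline P_1,\dots,\overline P_T$ be any models. If a smoothed likelihood has size at most $B$ and $|s_hg_t^h-\overline P_t(h)|\le\epsilon s_h$ for all $h,t$, then its error is at most $\sum_t\|P_t-\overline P_t\|_{\overline P_t,\pi}+2\epsilon BLT$.*

The variability of $\overline P_t$ does not appear. The following examples use this freedom.

**Example 3.1** (One Nominal Model). Define the local corruption

$$C^{\rm loc}(\pi):=\min_P\sum_t\|P_t-P\|_{P,\pi}\ \le\ C^{\mathsf P}\ \le\ 2\overline C.\tag{2}$$

The last inequality is Lemma A.1. The index is zero whenever the pairs that $\pi$ visits are left alone, whatever happens elsewhere.

**Example 3.2** (Free Pairs). Given a model $P$ and a set $\mathcal F$ of state-action pairs, let $\overline P_t$ equal $P_t$ on $\mathcal F$ and $P$ elsewhere. Define

$$C^{\rm free}_\Lambda(\pi):=\min_{P,\mathcal F}\sum_t\Big(\|P_t-\overline P_t\|_{\overline P_t,\pi}+\mathbb P\big[\text{more than }\Lambda\text{ visits to }\mathcal F\,\big|\,\overline P_t,\pi\big]\Big).$$

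Arbitrary changes on an unknown set of pairs cost nothing if the comparator meets that set at most $\Lambda$ times per episode.

**Example 3.3** (Switching and Mixtures). For models $R^1,\dots,R^M$ and $\theta\in\Delta_M$, let $R^\theta=\sum_i\theta_iR^i$. For compact $\Theta\subseteq\Delta_M$, define

$$C_\Theta(\pi):=\min_{R^1,\dots,R^M}\sum_t\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\|P_t-R^\theta\|_{R^{\theta'},\pi}.$$

We write $C_M^{\rm sw}$ when $\Theta$ is the set of vertices, and $C_M^{\rm mix}$ when $\Theta=\Delta_M$. The latter vanishes whenever all $P_t$ lie in the convex hull of $M$ unknown models, even if they are all distinct.

Each of these indices is at most $C^{\rm loc}(\pi)$.

**Lemma 3.2** (Dictionaries for the Examples). *Let $\Lambda$ and $M$ be constants. For each row below there is an explicit dictionary, fixed before the interaction, whose profiles are computable in polynomial time. For every sequence of models and every policy $\pi$, it admits a smoothed likelihood with the stated bounds.*

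| Case | $\log\lvert\mathcal G\rvert$ | Size bound $B$ | Error bound |
|---|---|---|---|
| One model | $0$ | $1$ | $C^{\rm loc}(\pi)$ |
| Free pairs | $\mathcal O(\log K)$ | $X^\Lambda$ | $C^{\rm free}_\Lambda(\pi)$ |
| Switching | $\mathcal O(\log K)$ | $M$ | $2M^2(C^{\rm sw}_M(\pi)+1)+2BL$ |
| Mixtures | $\mathcal O(\log^{2M+1}K)$ | $(2\sqrt L)^{M-1}$ | $2M^2(C^{\rm mix}_M(\pi)+3)+2BL$ |

Both lemmas are proved in Appendix A.

## 4 Lifted OMD under Full Feedback on Losses and Revealed Transitions

**Algorithm Design.** LOMD works on one fixed polytope that does not depend on the models. Let $N=XT$. The polytope has two kinds of coordinates.

- A *node* is a triple $(x,g,a)$ with $x\ne x_L$, $g\in\mathcal G$ and $a\in\mathcal A$. At $x_0$ we allow only $g=\mathbf 1$.
- An *arc* is a tuple $e=(x,g,a,x',g',r)$. Here $(x,g,a)$ is a node, $x'\neq x_L$ is in the next layer, $g'\in\mathcal G$, and $r\in\{1/N,2/N,\dots,1\}$.

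An arc expresses the guess that $g_tP_t(x'|x,a)\ge r g'_t$ in every episode. The number of coordinates is $n\le2LX^3AT|\mathcal G|^2$. Let $\mathcal Z$ be the set of vectors $z\ge0$ such that

$$\sum_az(x_0,\mathbf 1,a)=1,\tag{F1}$$

$$\sum_{g',r}\frac{z(x,g,a,x',g',r)}{r}\le z(x,g,a)\quad\text{for all }(x,g,a,x'),\tag{F2}$$

$$\sum_{a'}z(x',g',a')=\sum_{x,g,a,r}z(x,g,a,x',g',r)\quad\text{for all }g'\text{ and }x'\notin\{x_0,x_L\}.\tag{F3}$$

Each $z\in\mathcal Z$ defines a policy $\pi^z$ that keeps a profile in memory, initially $\mathbf 1$. In state $x$ with memory $g$, it plays $a$ with probability proportional to $z(x,g,a)$, or uniformly if all these entries vanish. On reaching $x'$, it selects the arc $e=(x,g,a,x',g',r)$ with probability

$$\beta(e):=\frac{z(e)}{r\,z(x,g,a)}\qquad(0/0:=0),$$

and stores $g'$. By (F2), these probabilities sum to at most one. With the remaining probability it stores $\mathbf 1$. If $\mathcal G=\{\mathbf 1\}$, then $\pi^z$ is Markovian.

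Once $P_t$ is revealed, we can compute the occupancy that $z$ *claims* and the *overclaim* of each arc:

$$\hat q_t^{\,z}(x,a):=\sum_gg_t\,z(x,g,a),\qquad b_t(e):=\Big(g'_t-\frac{g_tP_t(x'|x,a)}{r}\Big)_+\in[0,1].$$

We set $b_t=0$ on nodes. Given a loss estimate $\hat\ell_t\ge0$, the cost vector is

$$c_t(x,g,a):=g_t\big(\hat\ell_t(x,a)-1\big)\ \text{ on nodes},\qquad c_t(e):=2L\,b_t(e)\ \text{ on arcs}.\tag{3}$$

Under full feedback, $\hat\ell_t=\ell_t$.

> **Algorithm 1: Lifted Online Mirror Descent**
>
> **Input:** dictionary $\mathcal G$, learning rate $\eta\le1/(5L)$.
>
> **Initialize:** $\gamma=1/(3nT)$; $z_1(x_0,\mathbf 1,a)=1/A$, and $z_1=0$ elsewhere.
>
> **For** $t=1,\dots,T$:
> 1. Run $\pi_t=\pi^{z_t}$, then observe $P_t$ and the loss feedback.
> 2. Evaluate all profiles and form $c_t$ by (3).
> 3. Add $\gamma$ to every coordinate of $z_t$ to obtain $\overline z_t$.
> 4. Let $z_{t+1}\in\mathcal Z$ be within $\gamma$, in sup norm, of $\arg\min_{z\in\mathcal Z}\ \eta\langle z,c_t\rangle+D(z,\overline z_t)$.

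Step 4 is a convex program with $n$ variables and $\mathcal O(n)$ linear constraints. By (F1)–(F3), all coordinates are at most $X^L$, so the objective is $X^{-L}$-strongly convex. Accuracy $\gamma^2X^{-L}/2$ in value therefore suffices, and the ellipsoid method reaches it in time polynomial in $K$ and $|\mathcal G|$.

**Regret Analysis.** For $B\ge1$, let $\iota:=\log(18BLX^3AT^2|\mathcal G|^2)$.

**Theorem 4.1** (Regret Bound for LOMD under full feedback). *Let $\eta=\min\{1/(5L),\sqrt{2B\iota/T}\}$. For every policy $\pi^\circ$, and every smoothed likelihood over $\mathcal G$ with size at most $B$ and error $C$ relative to $\pi^\circ$,*

$$\mathcal R_T(\pi^\circ)\le3L\sqrt{BT\iota}+11BL^2\iota+2LC.$$

The algorithm does not need to know $C$. The full proof is in Appendix B.

*Proof Sketch.* The node costs give reward $1-\ell_t$ to claimed occupancy. Claiming too little is harmless. Claiming too much gains at most $p_t=L\langle z_t,b_t\rangle$, while the arcs are charged $2p_t$. The spare $p_t$ absorbs the part of the OMD stability term caused by overclaims, and only $\eta L$ per episode remains. The smoothed likelihood turns $\pi^\circ$ into a *single* point of $\mathcal Z$, of mass at most $2BL$. The divergences therefore telescope, however much the true occupancy of $\pi^\circ$ moves. $\square$

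**Overall Regret Analysis.** Substituting Lemma 3.2 into Theorem 4.1 gives two corollaries.

**Corollary 4.2** (Constant dictionary). *With $\mathcal G=\{\mathbf 1\}$, LOMD plays Markovian policies, runs in polynomial time, and satisfies, for every $\pi^\circ$,*

$$\mathcal R_T(\pi^\circ)\le\mathcal O\big(L\sqrt{T\log K}+L^2\log K\big)+2L\,C^{\rm loc}(\pi^\circ).$$

Regret never exceeds $LT$, and $\min\{L^2,LT\}\le L^{3/2}\sqrt T$. With (2), this shows that Corollary 4.2 implies the first bound in (1), in the same protocol. For $T\ge L^2$, the corruption-free part improves by a factor $\sqrt L$, up to logarithms.

**Corollary 4.3** (Structured transitions). *For constants $\Lambda,M$, the last three dictionaries of Lemma 3.2 give, respectively and for every $\pi^\circ$,*

$$\begin{aligned}
\mathcal R_T(\pi^\circ)&\le\widetilde{\mathcal O}\big(L\sqrt{X^\Lambda T}+X^\Lambda L^2\big)+2L\,C^{\rm free}_\Lambda(\pi^\circ),\\
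\mathcal R_T(\pi^\circ)&\le\widetilde{\mathcal O}\big(L\sqrt T+L^2\big)+4M^2L\,C^{\rm sw}_M(\pi^\circ),\\
\mathcal R_T(\pi^\circ)&\le\widetilde{\mathcal O}\big(L^{(M+3)/4}\sqrt T+L^{(M+3)/2}\big)+4M^2L\,C^{\rm mix}_M(\pi^\circ).
\end{aligned}$$

*The running time is polynomial in the first two cases and $\exp(\mathcal O(\log^{2M+1}K))$ in the third.*

These bounds hold for every sequence. The learner is not given the free pairs, the underlying models, or the mixing weights.

## 5 Lifted OMD under Bandit Feedback on Losses and Revealed Transitions

**Algorithm Design.** After seeing $P_t$, the learner computes its true occupancy $q_t=q^{P_t,\pi_t}$ by a forward pass over states and memories. It also knows its claimed occupancy $\hat q_t=\hat q_t^{\,z_t}$. Let $\mathbb 1_t(x,a)$ indicate a visit to $(x,a)$. We run Algorithm 1 with

$$\hat\ell_t(x,a):=\frac{\ell_t(x,a)\,\mathbb 1_t(x,a)}{\max\{q_t(x,a),\hat q_t(x,a)\}+\gamma}.\tag{4}$$

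All profiles share this estimate, so the variance term does not grow with $|\mathcal G|$.

**Regret Analysis.**

**Theorem 5.1** (Regret Bound for LOMD under bandit feedback). *Let $\eta=\min\{1/(5L),\sqrt{2B\iota/((1+XA)T)}\}$. For every $\pi^\circ$ and smoothed likelihood as in Theorem 4.1,*

$$\mathcal R_T(\pi^\circ)\le3L\sqrt{B(1+XA)T\iota}+11BL^2\iota+2LC.$$

**Corollary 5.2** (Explicit bounds under bandit feedback). *Corollaries 4.2 and 4.3 hold with $T$ replaced by $XAT$ under each square root. In particular, the constant dictionary gives*

$$\mathcal R_T(\pi^\circ)\le\mathcal O\big(L\sqrt{XAT\log K}+L^2\log K\big)+2L\,C^{\rm loc}(\pi^\circ).$$

**Optimality.** Each term of Theorems 4.1 and 5.1 is needed, up to logarithmic factors. Let $\kappa_0=1$ under full feedback and $\kappa_0=XA$ under bandit feedback.

**Theorem 5.3** (Lower Bounds). *Let $L,X\ge3$, $A\ge2$ and $B\in[\![X]\!]$. There is a dictionary of $B+1$ profiles such that, for every algorithm, each statement below holds for some sequence, comparator and smoothed likelihood.*

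*(a) If $B$ divides $T$ and $T\ge B\kappa_0$, the size is $B$, the error is $0$, and the regret is at least $(L-2)\sqrt{B\kappa_0T}/24$.*

*(b) If $T\ge BL$, the size is $B$, the error is $0$, and the regret is at least $B(L-1)(L-2)/4$.*

*(c) For any positive integer $m\le\min\{T,2^{\lfloor L/2\rfloor}\}$, the size is $1$, the error is $2m$, and the regret is at least $m(L-2)/4$.*

*For $B=1$, the comparators in (a) and (b) are Markovian.*

The SOMD paper restricts the learner to Markovian policies. Corollary 4.3 drops that restriction, for the following reason.

**Proposition 5.4** (Memory Is Necessary). *Fix $c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm that outputs Markovian policies has regret $\mathrm{poly}(X)\,T^{1-c}$ against Markovian comparators. This holds even with full feedback, $L=A=3$, and only two distinct models.*

Both results are proved in Appendix C.

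## 6 Related Works

**Adversarial MDPs.** Entropic mirror descent over occupancies is due to Zimin & Neu (2013). The leading terms for the constant dictionary match their rates for a fixed known model. Zhang (2026) and Li & Tsuchiya (2026) address the minimax rate for a fixed unknown model. Inflating the denominator, as in (4), follows Neu (2015) and Jin et al. (2020). Step 3 resembles the uniform mixing in SOMD and in Herbster & Warmuth (1998).

**Changing Transitions.** Jin et al. (2023) obtain $\widetilde{\mathcal O}(\sqrt T+C^{\mathsf P})$ regret, up to polynomial factors in the size of the MDP. Wang et al. (2026) show that unrestricted transitions make the minimax regret against history-dependent policies exponential in $L$.

The idea closest to ours is the *conditioned occupancy measure* of Schlisselberg et al. (2026). When only $\Lambda$ fixed layers are adversarial, they factor the occupancy into an episode-independent part and a product of adversarial transition probabilities. They obtain $\sqrt T$ regret when those layers are known, and $T^{2/3}$ otherwise. Their products are the profiles we use for Example 3.2. Our construction allows any profiles, learns the factorization, and tolerates errors in it. These three works allow hidden transitions, and we do not improve on them in that harder setting.

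**Revealed Opponents and Latent MDPs.** Liu et al. (2022) obtain $\sqrt T$ regret against history-dependent policies when an opponent reveals policies from a finite class. Their subroutines enumerate histories, which takes time exponential in $L$. Latent MDPs (Kwon et al., 2021; Steimle et al., 2021) draw one of finitely many models from a fixed distribution. Our profiles play a role similar to the belief points of point-based planning (Pineau et al., 2003), with the episode index as the hidden variable.

**Model Error and Subsampling.** Penalizing model error to obtain a pessimistic value is familiar from offline RL (Yu et al., 2020). Lemma A.2 combines an $\ell_1$ form of volume sampling (Deshpande et al., 2006) with barycentric spanners (Awerbuch & Kleinberg, 2008).

## 7 Discussion and Conclusions

Smoothing likelihoods reduces learning with revealed transitions to online linear optimization over a fixed polytope. This improves both terms of (1), and it gives $\sqrt T$ regret on sequences for which the SOMD bounds are linear under every smoothing function.

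Several limits remain. The degree of the running time grows with $\Lambda$ and $M$. For mixtures the time is quasi-polynomial, and we do not claim that the power of $L$ is optimal. The SOMD theorems for general smoothing functions also cover slow drift, which our corollaries do not subsume. Finally, LOMD needs $P_t$ to evaluate profiles and overclaims, so hidden transitions would require further ideas.

## A Theoretical Analysis for Smoothed Likelihoods

### A.1 Main Results

*Proof of Lemma 3.1.* For $h'=(h,a,x')$, the triangle inequality gives

$$|\xi_t(h')|\le\epsilon s_{h'}+\overline P_t(h)\,\big|(\overline P_t-P_t)(x'|x_h,a)\big|+\epsilon s_hP_t(x'|x_h,a).$$

Multiply by $\pi(h')$ and sum over $h'$. The middle terms total at most $\|P_t-\overline P_t\|_{\overline P_t,\pi}$. Each of the other two contributes at most $\epsilon B$ per layer. Now sum over $t$. $\square$

*Proof of Lemma 3.2.*

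**One model.** Take $s_h=P(h)$ and $g^h=\mathbf 1$. The size is $1$, and Lemma 3.1 applies with $\epsilon=0$.

**Free pairs.** Let $\mathcal G$ consist of the products of at most $\Lambda$ entries of $P_t$, so that $|\mathcal G|\le(1+LX^2A)^\Lambda$. Call a step *free* if its state-action pair is in $\mathcal F$. If $h$ has at most $\Lambda$ free steps, let $g_t^h$ be the product of $P_t$ over those steps, and $s_h$ the product of $P$ over the others. Otherwise set $s_h=0$ and $g^h=\mathbf 1$.

Let $P'$ be uniform on the rows in $\mathcal F$ and equal to $P$ elsewhere. Then $s_h\le X^\Lambda P'(h)$, so the size is at most $X^\Lambda$.

A non-free step has $|\xi_t(h')|\le\overline P_t(h)\,|(P-P_t)(x'|x_h,a)|$. A free step has $\xi_t(h')=0$, unless it is the $(\Lambda+1)$-th, in which case $|\xi_t(h')|=\overline P_t(h')$. Summing with weights $\pi(h')$ gives the two terms of $C^{\rm free}_\Lambda(\pi)$.

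**Switching and mixtures: common part.** Fix minimizing models $R^1,\dots,R^M$ and put $\|G\|=\max_{\theta\in\Theta}\|G\|_{R^\theta,\pi}$. For switching, let $\Theta'=\Theta$. For mixtures, let

$$\Theta'=\{\theta\in\Delta_M:\theta_i\ge\delta\ \text{ for all } i\},\qquad\delta=1/(MLT).$$

Every point of $\Delta_M$ is within $2M\delta$ of $\Theta'$ in $\ell_1$, and $\|R^\theta-R^{\theta'}\|\le L\|\theta-\theta'\|_1$. Hence $S:=\sum_t\min_{\theta\in\Theta'}\|P_t-R^\theta\|$ equals $C^{\rm sw}_M(\pi)$ in the first case, and is at most $C^{\rm mix}_M(\pi)+2$ in the second.

Lemma A.3 provides a polynomial-size list of *decoders*, which map models to $\Theta'$. One of them has outputs $\hat\theta_t$ with $\sum_t\|P_t-R^{\hat\theta_t}\|\le2M^2(S+1)$.

Set $s_h=\max_{\theta\in\Theta'}R^\theta(h)$, which does not increase along histories. Suppose that $\Phi$ is a set of functions $\Theta'\to[0,1]$, independent of the $R^i$, with this property: whenever $s_h>0$, the function $\theta\mapsto R^\theta(h)/s_h$ is uniformly within $1/T$ of a member of $\Phi$. Let $\mathcal G$ contain $\mathbf 1$ and all profiles $t\mapsto\varphi(\mathrm{dec}(P_t))$, for $\varphi\in\Phi$ and $\mathrm{dec}$ in the list. Lemma 3.1, with $\overline P_t=R^{\hat\theta_t}$ and $\epsilon=1/T$, then bounds the error by $2M^2(S+1)+2BL$. It remains to construct $\Phi$ and bound the size.

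**Switching.** Take $\Phi=\{0,1/T,\dots,1\}^M$. Since $s_h\le\sum_iR^i(h)$, the size is at most $M$.

**Mixtures: the size.** For $h\in\mathcal H_k$, expand $R^\theta(h)$ over sequences $(i_0,\dots,i_{k-1})\in[\![M]\!]^k$. Each sequence defines a model that uses $R^{i_j}$ in layer $j$. Therefore

$$\sum_{h\in\mathcal H_k}\pi(h)s_h\le\sum_{i_0,\dots,i_{k-1}}\max_{\theta\in\Delta_M}\prod_j\theta_{i_j}.$$

We use the following consequence of Lemma 1 of Willems et al. (1995): for $m\ge1$,

$$\sum_{y\in\{0,1\}^m}\max_{p\in[0,1]}p^{\|y\|_1}(1-p)^{m-\|y\|_1}\le2\sqrt m.$$

Encode a sequence over $[\![M]\!]$ by $M-1$ binary strings, where the $i$-th records which of the symbols that are at least $i$ equal $i$. The maximum likelihood of the sequence is the product of the maximum likelihoods of these strings. Summing over the strings from last to first gives at most $(2\sqrt L)^{M-1}$.

**Mixtures: the set $\Phi$.** Partition $\Theta'$ into $\mathcal O(\log^MK)$ cells $\{\mu_i/2<\theta_i\le\mu_i\text{ for all }i\}$, where each $\mu_i\in[\delta,1]$ is a power of two. On a cell, put $y_i=1-\theta_i/\mu_i\in[0,1/2)$.

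If $s_h>0$, then $R^\theta(h)$ is a product of at most $L$ factors $\langle v,\theta\rangle$ with $v\ge0$ and $v\ne0$. With the probability vector $\alpha_i=v_i\mu_i/\langle v,\mu\rangle$,

$$\log\langle v,\theta\rangle=\log\langle v,\mu\rangle-\sum_{m\ge1}\frac{\langle\alpha,y\rangle^m}{m}.$$

Truncating at degree $J=\lceil\log_2(2LT)\rceil$ costs at most $2^{-J}$ per factor. So $\log(R^\theta(h)/s_h)$ is within $1/(2T)$ of a polynomial in $y$ of degree at most $J$. Its nonconstant coefficients are at most $L$ in absolute value. Its constant term is at most $L\log(1/\delta)$ in absolute value, because $\mu$ and the maximizer defining $s_h$ both lie in $[\delta,1]^M$.

Round each of the at most $(J+1)^M$ coefficients toward zero, to a multiple of $1/(2T(J+1)^M)$. This costs another $1/(2T)$. Let $\Phi$ contain every function that equals $\exp(\min\{0,p(y)\})$ on each cell, for some polynomial $p$ with such bounded, rounded coefficients. The exponential is 1-Lipschitz on $(-\infty,0]$, so $\Phi$ has the required accuracy. Counting cells, coefficients and their possible values gives $\log|\Phi|=\mathcal O(\log^{2M+1}K)$. $\square$

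### A.2 Auxiliary Lemmas

**Lemma A.1.** *$C^{\mathsf P}\le2\overline C$.*

*Proof.* Let $\overline P_t$ be the running average and $e_t=\|P_t-\overline P_t\|_{\max}$. Since $\overline P_s-\overline P_{s-1}=(P_s-\overline P_s)/(s-1)$, we have $\|P_t-\overline P_T\|_{\max}\le e_t+\sum_{s>t}e_s/(s-1)$. Sum over $t$. $\square$

**Lemma A.2** (Few Coordinates Suffice). *Let $\mathcal W$ be a compact set of nonnegative weight vectors on a finite set $E$. Put $\|v\|_w=\sum_ew(e)|v(e)|$, and suppose that $\|v\|=\max_{w\in\mathcal W}\|v\|_w$ is a norm. Let $u_1,\dots,u_d$ be a basis of a subspace $U\subseteq\mathbb R^E$, and write $\det(\mathbf e)=\det[u_i(e_j)]$ for $\mathbf e\in E^d$.*

*For any $v_1,\dots,v_T\in\mathbb R^E$, there is $\mathbf e$ with $\det(\mathbf e)\ne0$ such that the vectors*

$$f_j(e):=\frac{\det(e_1,\dots,e_{j-1},e,e_{j+1},\dots,e_d)}{\det(\mathbf e)}$$

*satisfy $u=\sum_ju(e_j)f_j$ for all $u\in U$, and*

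$$\sum_t\sum_j\|f_j\|\,|v_t(e_j)|\le d^2\sum_t\|v_t\|.$$

*Proof.* Each $f_j$ lies in $U$, and $f_j(e_l)=\mathbb 1\{j=l\}$. This gives the identity.

Choose $w_1,\dots,w_d\in\mathcal W$ to maximize

$$Z(w_1,\dots,w_d)=\sum_{\mathbf e}|\det(\mathbf e)|\prod_jw_j(e_j).$$

The maximum is positive, because each coordinate has positive weight under some $w$. Draw $\mathbf e$ with probability proportional to its summand. For any $w\in\mathcal W$ and any $v$, the factor $|\det(\mathbf e)|$ cancels the denominator of $f_j$, so

$$\mathbb E\big[\|f_j\|_w\,|v(e_j)|\big]\le\|v\|_{w_j}\,\frac{Z(w_1,\dots,w_{j-1},w,w_{j+1},\dots,w_d)}{Z(w_1,\dots,w_d)}\le\|v\|.$$

The functionals $f\mapsto\sum_e\pm w(e)f(e)$, over all signs and all $w\in\mathcal W$, form a compact set spanning the dual of $U$. Choose $d$ of them with the largest absolute determinant. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. So there are fixed $w^{(1)},\dots,w^{(d)}\in\mathcal W$ with $\|f\|\le\sum_i\|f\|_{w^{(i)}}$ for all $f\in U$.

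Summing the previous display over these $d$ weights, over $j$ and over $t$ proves the inequality in expectation. Some $\mathbf e$ therefore satisfies it. $\square$

**Lemma A.3** (Decoders). *Let $M$ be constant, and let $\Theta'$, $\|\cdot\|$ and $S$ be as in the proof of Lemma 3.2. There is a list of $K^{\mathcal O(1)}$ polynomial-time maps from models to $\Theta'$, independent of $\pi$, the $R^i$ and the $P_t$, one of which satisfies*

$$\sum_t\|P_t-R^{\mathrm{dec}(P_t)}\|\le2M^2(S+1).$$

*Proof.* Let $Q=LXT$. A decoder is specified by:

- $d\le M-1$ coordinates $e_j$ of the form $(x,a,x')$;
- numbers $\rho_{ij}\in[0,1]$ and $\omega_j\in[0,LX\,M!\,Q^M]$, all multiples of $1/Q$.

On input $P$, it returns a minimizer over $\Theta'$ of $\sum_j\omega_j|P(e_j)-\sum_i\theta_i\rho_{ij}|$, with fixed tie-breaking. This is a comparison of $M$ numbers or a linear program. There are $K^{\mathcal O(1)}$ decoders.

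Our seminorm has the form in Lemma A.2, with weights $w(x,a,x')=q^{R^\theta,\pi}(x,a)$. It satisfies $\|v\|\le LX\|v\|_\infty$. Discard the coordinates whose weight is always zero, so that it becomes a norm.

Round the entries of $R^i$ down to multiples of $1/Q$, obtaining $\tilde R^i$. Then $\|R^\theta-\tilde R^\theta\|\le1/T$ for all $\theta$. Let $\theta_t$ attain the minima in $S$, and put $v_t=P_t-\tilde R^{\theta_t}$. Thus $\sum_t\|v_t\|\le S+1$.

Let $U$ be spanned by the integer vectors $Q(\tilde R^i-\tilde R^1)$, and apply Lemma A.2 with a basis chosen among them. If $U=\{0\}$, take $d=0$. Set $\rho_{ij}=\tilde R^i(e_j)$, and let $\omega_j$ be $\|f_j\|$ rounded up to a multiple of $1/Q$. The entries of $f_j$ are ratios of integer determinants, so they are at most $d!\,Q^d$ in absolute value. This decoder is therefore in the list.

Write $\nu(v)=\sum_j\omega_j|v(e_j)|$. Then $\|u\|\le\nu(u)$ for $u\in U$, and $\sum_t\nu(v_t)\le d^2(S+1)+d$. The output $\hat\theta_t$ minimizes $\nu(P_t-\tilde R^\theta)$, so

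$$\|P_t-\tilde R^{\hat\theta_t}\|\le\|v_t\|+\nu\big(\tilde R^{\theta_t}-\tilde R^{\hat\theta_t}\big)\le\|v_t\|+2\nu(v_t).$$

Summing over $t$ and undoing the rounding gives at most $(1+2d^2)(S+1)+2d+1\le2M^2(S+1)$. $\square$

## B Theoretical Analysis with Full and Bandit Feedback

### B.1 Main Results

*Proof of Theorems 4.1 and 5.1.* Let $\kappa=1$ under full feedback and $\kappa=1+XA$ under bandit feedback. Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. Write

$$q_t=q^{P_t,\pi_t},\qquad\hat q_t=\hat q_t^{\,z_t},\qquad m_t=\min\{q_t,\hat q_t\},\qquad p_t=L\langle z_t,b_t\rangle.$$

The adversary is oblivious, so these quantities are fixed under $\mathbb E_t$. Lemma B.1 gives

$$\|\hat q_t\|_1\le\|m_t\|_1+p_t\le L+p_t.\tag{5}$$

**The estimator.** In both feedback models,

$$\mathbb E_t\hat\ell_t\le\ell_t,\qquad\mathbb E_t\langle\hat q_t,\hat\ell_t\rangle\ge\langle m_t,\ell_t\rangle-n\gamma,\qquad\mathbb E_t\langle\hat q_t,(\hat\ell_t-1)^2\rangle\le\kappa L+p_t.\tag{6}$$

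Under full feedback, this follows from $\hat\ell_t=\ell_t\in[0,1]$ and (5). Under bandit feedback, let $\overline m_t=\max\{q_t,\hat q_t\}$. Then $\mathbb E_t\hat\ell_t=\ell_tq_t/(\overline m_t+\gamma)\le\ell_t$ and, entrywise,

$$\hat q_t\,\mathbb E_t\hat\ell_t=\frac{\ell_tm_t\overline m_t}{\overline m_t+\gamma}\ge\ell_tm_t-\gamma,\qquad\hat q_t\,\mathbb E_t\hat\ell_t^{\,2}\le\frac{\hat q_tq_t}{(\overline m_t+\gamma)^2}\le1.$$

There are at most $\min\{n,LXA\}$ state-action pairs, and $(\hat\ell_t-1)^2\le\hat\ell_t^{\,2}+1$. With (5), this proves (6).

**The learner's cost.** By (3), (5) and (6),

$$\mathbb E_t\langle z_t,c_t\rangle\ge\langle m_t,\ell_t-1\rangle-p_t-n\gamma+2p_t\ge V_t^{\pi_t}-L+p_t-n\gamma.$$

The last step uses $m_t\le q_t$, $\ell_t\le1$ and $\|q_t\|_1=L$. Since $g_t$ and $b_t$ take values in $[0,1]$,

$$\mathbb E_t\langle z_t,c_t^2\rangle\le\kappa L+p_t+4Lp_t\le\kappa L+5Lp_t.$$

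As $5\eta L\le1$, it follows that

$$\mathbb E_t\langle z_t,c_t-\eta c_t^2\rangle\ge V_t^{\pi_t}-L-\eta\kappa L-n\gamma.\tag{7}$$

**The comparator's cost.** Take $z^\circ$ and $C_t^\pm$ from Lemma B.2, applied to $\pi^\circ$. By that lemma and the first inequality in (6),

$$\mathbb E_t\langle z^\circ,c_t\rangle\le\langle\hat q_t^{\,z^\circ},\ell_t-1\rangle+2LC_t^+\le V_t^{\pi^\circ}-L+LC_t^-+2LC_t^++\frac{BL^2}{T}.\tag{8}$$

Moreover, $\overline z_1\ge\gamma$ entrywise, $\|\overline z_1\|_1=1+n\gamma$, and $\|z^\circ\|_1\ge1$. Hence

$$D(z^\circ,\overline z_1)+1\le2BL\log(B/\gamma)+2\le2BL\iota.$$

**Conclusion.** Apply Lemma B.3 to $z^\circ$, take expectations, and insert (7) and (8). Since $\sum_t(C_t^++C_t^-)=C$,

$$\mathcal R_T(\pi^\circ)\le\frac{2BL\iota}{\eta}+\eta\kappa LT+2LC+BL^2+1.$$

For the stated $\eta$, the first two terms total at most $10BL^2\iota+2L\sqrt{2B\kappa T\iota}$. Finally, $BL^2+1\le BL^2\iota$ because $\iota\ge2$. $\square$

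### B.2 Auxiliary Lemmas

**Lemma B.1** (Overclaim Bound). *For every $z\in\mathcal Z$ and every $t$,*

$$\sum_{x,a}\big(\hat q_t^{\,z}(x,a)-q^{P_t,\pi^z}(x,a)\big)_+\le L\langle z,b_t\rangle.$$

*Proof.* Let $u(x,g,a)$ be the probability that $\pi^z$, run in $P_t$, is in state $x$ with memory $g$ and plays $a$. Let $\hat u(x,g,a)=g_tz(x,g,a)$. Write $u(x,g)$ and $\hat u(x,g)$ for the sums over actions. Both split among actions in the same proportions, so

$$E_k:=\sum_{x\in\mathcal X_k,\,g,\,a}(\hat u-u)_+(x,g,a)=\sum_{x\in\mathcal X_k,\,g}(\hat u-u)_+(x,g).$$

By (F1), $E_0=0$. Fix $(x',g')$ in layer $k+1$, and let $e=(x,g,a,x',g',r)$ range over the arcs entering it. By (F3) and the definitions of $b_t$ and $\beta$,

$$\hat u(x',g')=\sum_ez(e)g'_t\le\sum_e\hat u(x,g,a)P_t(x'|x,a)\beta(e)+\sum_ez(e)b_t(e).$$

By the definition of $\pi^z$,

$$u(x',g')\ge\sum_eu(x,g,a)P_t(x'|x,a)\beta(e).$$

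Subtract, take positive parts, and sum over $(x',g')$. By (F2), the numbers $P_t(x'|x,a)\beta(e)$ sum to at most one over the arcs leaving a node. Thus

$$E_{k+1}\le E_k+\sum_{e\text{ leaving layer }k}z(e)b_t(e).$$

So every $E_k$ is at most $\langle z,b_t\rangle$. The left side of the lemma is at most $\sum_{k<L}E_k$. $\square$

**Lemma B.2** (Comparator Embedding). *Consider a policy $\pi$ and a smoothed likelihood of size at most $B$. Let $C_t^\pm=\sum_{h'}\pi(h')\,\xi_t(h')_\pm$. There is $z^\circ\in\mathcal Z$ with $\|z^\circ\|_\infty\le B$ and $\|z^\circ\|_1\le2BL$ such that, for all $t$,*

$$\langle z^\circ,b_t\rangle\le C_t^+,\qquad\sum_{x,a}\big(q^{P_t,\pi}(x,a)-\hat q_t^{\,z^\circ}(x,a)\big)_+\le LC_t^-+\frac{BL^2}{T}.$$

*Proof.* For $h'=(h,a,x')$, let $r_{h'}$ be $s_{h'}/s_h$ rounded down to a multiple of $1/N$, with $r_{h'}=0$ if $s_h=0$. Put $\tilde s_{x_0}=1$ and $\tilde s_{h'}=\tilde s_hr_{h'}$. Then $\tilde s_h\le s_h$ for all $h$.

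Build $z^\circ$ from two kinds of contributions.

- Each pair $(h,a)$ adds $\pi(h,a)\tilde s_h$ to the node $(x_h,g^h,a)$.
- Each $h'=(h,a,x')$ with $r_{h'}>0$ adds $\pi(h')\tilde s_{h'}$ to the arc $(x_h,g^h,a,x',g^{h'},r_{h'})$.

Constraint (F1) is immediate. Constraint (F2) holds because $\pi(h')\tilde s_{h'}/r_{h'}=\pi(h,a)\tilde s_h$. Both sides of (F3) equal the sum of $\pi(h')\tilde s_{h'}$ over the histories with last state $x'$ and profile $g'$. In each layer, the nodes have total mass at most $B$, and so do the arcs. This gives the norm bounds.

Fix $t$. Let $\lambda_h=\tilde s_hg^h_t$ and $\zeta(h')=\lambda_{h'}-\lambda_hP_t(x'|x_h,a)$. If $s_h>0$, then

$$\zeta(h')=\frac{\tilde s_h}{s_h}\,\xi_t(h')-\tilde s_h\Big(\frac{s_{h'}}{s_h}-r_{h'}\Big)g_t^{h'}.$$

If $s_h=0$, then $\zeta(h')=0$. In both cases,

$$\zeta(h')_+\le\xi_t(h')_+,\qquad\zeta(h')_-\le\xi_t(h')_-+s_h/N.$$

The first claim follows, because $\langle z^\circ,b_t\rangle=\sum_{h':r_{h'}>0}\pi(h')\zeta(h')_+$.

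For the second, let $d_k=\sum_{h\in\mathcal H_k}\pi(h)(P_t(h)-\lambda_h)_+$, so that $d_0=0$. We have $P_t(h')-\lambda_{h'}=(P_t(h)-\lambda_h)P_t(x'|x_h,a)-\zeta(h')$. Therefore

$$d_{k+1}\le d_k+\sum_{h'\in\mathcal H_{k+1}}\pi(h')\,\xi_t(h')_-+\frac{XB}{N}.$$

As $N=XT$, every $d_k$ is at most $C_t^-+BL/T$. Since $\hat q_t^{\,z^\circ}(x,a)=\sum_{h:x_h=x}\pi(h,a)\lambda_h$, the quantity to be bounded is at most $\sum_{k<L}d_k$. $\square$

**Lemma B.3** (Descent Bound). *For every $z\in\mathcal Z$,*

$$\sum_t\langle z_t,c_t-\eta c_t^2\rangle\le\sum_t\langle z,c_t\rangle+\frac{D(z,\overline z_1)+1}{\eta}.$$

*Proof.* The exact minimizer $z^*$ in Step 4 is the Bregman projection of $\overline z_te^{-\eta c_t}$ onto $\mathcal Z$. The generalized Pythagorean inequality gives

$$D(z,z^*)\le D(z,\overline z_te^{-\eta c_t})=D(z,\overline z_t)+\eta\langle z,c_t\rangle-\langle\overline z_t,1-e^{-\eta c_t}\rangle.$$

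Since $z^*\le\overline z_{t+1}\le z^*+2\gamma$ entrywise, $D(z,\overline z_{t+1})\le D(z,z^*)+2n\gamma$.

Every entry $y$ of $\eta c_t$ is at least $-1/5$, so $1-e^{-y}\ge y-y^2$ and $1-e^{-y}\ge-1$. Hence

$$\langle\overline z_t,1-e^{-\eta c_t}\rangle\ge\eta\langle z_t,c_t-\eta c_t^2\rangle-n\gamma.$$

Combine the three inequalities, sum over $t$, and use $3n\gamma T=1$. $\square$

## C Theoretical Analysis of the Lower Bounds

*Proof of Theorem 5.3.* Give each of the layers $1,\dots,L-1$ exactly $X$ states. An episode has *type* $i\in[\![B]\!]$ if every action at $x_0$ leads to the $i$-th state of layer 1. The dictionary contains $\mathbf 1$ and the $B$ type indicators. Histories not mentioned below get scale zero. Each construction is random, and we bound the expected regret, so some realization satisfies the claim.

**(a)** We follow the argument of Auer et al. (2002). Use $T/B$ episodes of each type, and let all transitions after the first be uniform. Give each $h\in\mathcal H_k$ with $x_1=i\in[\![B]\!]$ the scale $X^{1-k}$ and the indicator of type $i$. For every policy, the size is $B$ and the error is $0$.

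Let $\epsilon=\frac16\sqrt{B\kappa_0/T}$. For each type $i$ and each state $x$ in layers $2,\dots,L-1$, draw a *good* action uniformly and independently. In episodes of type $i$, its loss at $x$ is Bernoulli$(1/2-\epsilon)$. All other losses are Bernoulli$(1/2)$, and all draws are independent. The comparator reads the type from $x_1$ and plays the good actions.

Fix $(i,x)$ and all other good actions. Let $\mathbb P_a$ be the law when $a$ is good at $(i,x)$, and $\mathbb P_0$ the law when no action is. Let $N_a$ count the observations of the loss of $(x,a)$ in episodes of type $i$. In both feedback models, the average over $a$ of $\mathbb E_0N_a$ is $T/(B\kappa_0)$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\epsilon^2\,\mathbb E_0N_a$ for the learner's observations.

Arrival at $x$ in a given episode is independent of all earlier observations. By Pinsker's and Jensen's inequalities, the learner then plays the good action with probability at most

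$$\frac1A+\sqrt{\frac{2\epsilon^2T}{B\kappa_0}}\le\frac34.$$

The expected regret is thus at least $(L-2)T\epsilon/4$.

**(b)** Each of the layers $2,\dots,L-1$ has a *safe* state and a *trap*. Traps have loss one and lead to traps. All other losses are zero. By default, every non-trap state in layers $1,\dots,L-2$ leads to the next safe state. A *gate* at layer $k$ changes this: one uniformly random action leads to the safe state, and all others lead to the trap. A fresh gate costs the learner at least $(L-1-k)/2$ in expectation.

For each $i\in[\![B]\!]$ and $k\in[\![L-2]\!]$, use one episode of type $i$ with a fresh gate at layer $k$. The remaining episodes have type 1 and no gate. At layer $k$, the comparator plays the safe action of gate $(x_1,k)$, and so loses nothing.

Give scale one and the indicator of type $x_1$ to the histories with $x_1\in[\![B]\!]$ whose later states are all safe. The size is $B$ and the error is $0$. Summing the cost over all gates gives the bound.

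**(c)** This adapts the idea behind the exponential lower bound of Liu et al. (2022). Let $j=\lfloor L/2\rfloor$. Reserve one state $*$ per layer, with zero loss, which always leads to the next $*$.

In episode $t\le m$, the states visited in layers $1,\dots,j$ spell $t-1$ in binary, whatever the actions. A fresh gate is placed at layer $j$, followed by safe states and traps as in (b). Episodes $t>m$ go from $x_0$ to $*$.

The comparator reads $t$ from its history and loses nothing. The learner loses at least $m(L-1-j)/2\ge m(L-2)/4$. Give scale one and profile $\mathbf 1$ to the histories that stay on $*$. The size is one. The only nonzero residuals occur at the first step of episodes $t\le m$, and their absolute values total $2m$. $\square$

*Proof of Proposition 5.4.* Monotone 3-SAT, in which each clause has only positive or only negative literals, is NP-complete (Gold, 1978). Take a formula with $m$ clauses, including both kinds. Put the clauses in layer 1 and the variables in layer 2. At a clause, the action selects one of its variables as the next state. At a variable, the first action means *true* and the others mean *false*.

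Each episode is positive or negative according to an independent fair coin. From $x_0$ it moves to a uniformly random clause of that sign. The loss is one if the chosen truth value disagrees with the sign, and zero otherwise.

If the formula is unsatisfiable, every deterministic Markovian policy has loss at least $1/(2m)$, averaged over the coin. The same holds for every Markovian policy, since it is a mixture of deterministic ones.

If the formula is satisfiable, some Markovian policy has zero loss. Choose a polynomially large $T$ for which the assumed regret is at most $T/(4m)$. By Markov's inequality, with probability at least $1/2$ some output policy has average loss below $1/(2m)$.

This event can be checked in polynomial time and never occurs for an unsatisfiable formula. Hence $\mathsf{NP}=\mathsf{RP}$. $\square$
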